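# Minimax Rates for Decentralized Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $V$ networked agents that learn one function in a reproducing kernel Hilbert space (RKHS) from differently distributed data streams. In each round, a link carries one feature vector and logarithmically many bits. Koppel, Paternain, Richard and Ribeiro gave a finite-memory method for this setting, with subsequential convergence to a neighborhood of the minimizer of a penalized problem. We obtain exact consensus, convergence to the true optimum, and rates with matching lower bounds. Let $k$ be the edge connectivity of the network. Over all bounded kernels and convex Lipschitz losses, the minimax squared error after $t$ rounds is $\Theta(1/(t\min\{V,k\}))$, once $t$ exceeds a routing delay. If the effective dimension at scale $\tau$ is $O(\tau^{-\gamma})$, a streaming method attains $O(1/(Vt))+\tilde O((kt)^{-1/\gamma})$ after an explicit transient. It uses $\tilde O(\varepsilon^{-2\gamma})$ dictionary elements for accuracy $\varepsilon$. For Matérn kernels, no protocol improves either quantity by more than logarithmic factors.

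## I. Introduction

We study online learning over a network. Each agent receives its own stream of examples, and all agents want the function $f^*$ in an RKHS that minimizes the regularized risk of the pooled streams. A fusion center holding all $Vt$ examples would reach squared error of order $1/(Vt)$. The difficulty for a network is that an RKHS function has no short description, so agents can neither store nor exchange their iterates freely.

Koppel et al. [1] addressed this with a penalty method in which neighbors exchange one feature vector and one scalar per round. Their Theorem 1 states that, with constant step-size $\eta$, almost surely $\liminf_t\|f_t-f_c^*\|=O(\sqrt\eta)$, where $f_c^*$ minimizes a penalized objective. A companion result states that the model order is finite. These results give no rate and no explicit model order, and the radius grows with $V$. Moreover, $f_c^*$ can stay far from $f^*$ for every penalty coefficient (Remark 1).

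Later work has supplied parts of a quantitative theory. For a proximity-constrained version of the problem, Pradhan et al. [2] obtain optimality gap $O(t^{-1/2}+\alpha)$ with model order $O(\alpha^{-2p})$ in input dimension $p$. Random features yield regret bounds of order $\sqrt t$ [3], [4], and centralized statistical rates for least-squares [5] and quantile [6] regression on stored, identically distributed data. Messages in the random-feature methods are entire parameter vectors, as they are in near-optimal methods for decentralized stochastic convex optimization [7].

Closest to our network results is Tyurin [8]. He uses minimum cuts and tree packings to determine the cost of limited bandwidth in finite-dimensional nonconvex optimization, with lower bounds for zero-respecting algorithms. Bit-limited nonparametric estimation with a fusion center is treated in [9], [10].

In this work we keep the message size of [1] and determine what it allows. Theorem 1 shows that all agents reach a common function within $O(\varepsilon)$ of $f^*$ after
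$$
\frac{4}{V\varepsilon^2}+\tilde O\Big(\frac{\varepsilon^{-2\gamma}}{k}+hK\Big)
$$
rounds. Here $h$ is the depth of the routing trees, and $K$ is the smaller of $1/\varepsilon$ and the square root of the condition number. The losses need not be differentiable. An accelerated method that exchanged a full coefficient vector at each step would pay the product $K\varepsilon^{-2\gamma}/k$. Theorem 2 shows that the first two terms and our model order are necessary, up to logarithms. Theorem 3 gives the minimax rate up to absolute constants when, as in [1], nothing is assumed about the spectrum.

The method builds on several earlier ideas. The dictionary is grown by adaptive distance sampling [11], and its approximation error is handled as in [12]. Nonsmooth losses are smoothed as in [13]. Acceleration comes from optimistic updates evaluated at averages [14], and delays are treated as optimism [15]. Averaging over several lags is a primal form of the mixture of Bregman divergences of Zhang and Jaillet [16]. Saving communication through spectral decay appears in [17], [18], and summation over disjoint trees in [8].

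Section II states the problem, Section III develops the algorithms, and Section IV gives the guarantees. Section V specializes them to common kernels. Proofs are in the appendices.

## II. Problem Formulation

### A. Functional Stochastic Programming over a Network

Let $\mathcal G$ be a connected undirected graph on $V\ge2$ agents with edge connectivity $k$. Parallel edges are allowed and model wider links. In round $t$, agent $i$ observes $(x_{i,t},y_{i,t})\sim\mathbb P_i$, independently across agents and rounds. Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable kernel $\kappa$, and write $\phi(x)=\kappa(x,\cdot)$. As in [1], the target is the minimizer $f^*$ of
$$
R(f)=\frac1V\sum_{i=1}^V\mathbb E\,\ell_i(f(x_i),y_i)+\frac\lambda2\|f\|^2 .
$$
We write $\mathcal E(f)=R(f)-R(f^*)$. The *model order* of a kernel expansion is its number of terms.

After observing its example, each agent may send one *packet* over each incident edge. A packet consists of $B$ bits and at most one feature vector that the sender has observed or received. Local arithmetic is exact. A *protocol* is any randomized rule for choosing the packets and the agents' decision functions $f_{i,t}$.

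Our algorithms use $q$ edge-disjoint rooted spanning trees of depth at most $h$. One may always take $q=1$ and $h\le\operatorname{diam}\mathcal G$. By the theorem of Nash-Williams and Tutte [19], there are $\lfloor k/2\rfloor$ edge-disjoint spanning trees. Hence one may also take $q\ge k/3$ with $h<V$.

**Remark 1.** The penalty in [1] is $\frac c2\sum_i\sum_{j\sim i}\mathbb E[f_i(x_i)-f_j(x_i)]^2$. Take the path $1$–$2$–$3$, the kernel $\mathbf 1\{x=x'\}$ on $\{1,2,3\}$, the loss $-f(x)$ and $\lambda=1$. Let agent $i$ always observe $x=i$. Then $f^*\equiv1/3$. The value $f_3(1)$ enters the penalized objective only through the regularizer, so $f^*_{c,3}(1)=0$. Thus $\|f^*_{c,3}-f^*\|\ge1/3$ for every $c$.

### B. Effective Dimension

We work in units in which $\kappa(x,x)\le1$, the losses are $1$-Lipschitz, and $\lambda=1$. Section IV gives the rescaling. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\frac1V\sum_i\mathbb E\,\phi(x_i)\otimes\phi(x_i)$. The agents are given $A\ge1$ and $\gamma\in[0,1]$ such that
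$$
d(\tau):=\sum_j\min\{1,\mu_j/\tau\}\le A\tau^{-\gamma},\qquad 0<\tau\le1. \tag{1}
$$
Since $\operatorname{tr}\Sigma\le1$, the choice $A=\gamma=1$ is always valid, so (1) excludes no problem.

Throughout, logarithms are binary, and $c,c_0,c_1$ denote absolute constants.

## III. Algorithm Development

Fix an integer $J\ge1$ and the accuracy $\varepsilon=2^{-J/2}$. The agents first build a common dictionary in $J$ layers. They then run a stochastic gradient method that communicates each layer at its own rate. Later layers may contain more elements, but the risk has little curvature along them, so they tolerate longer delays.

Both stages use pipelined tree sums. For a sum launched in round $t$, a node at depth $\delta$ sends its partial sum upward in round $t+h-\delta$ and the total downward in round $t+h+\delta$. Sums launched in different rounds never compete for a directed edge. The network can therefore launch $q$ integer sums per round, and all agents know each sum within $2h$ rounds. The same schedule broadcasts a feature vector held by one agent.

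### A. Layered Dictionary

Set $m_l=\lceil80JA2^{\gamma l}\rceil$, $M=\sum_{l=1}^Jm_l$ and $\mathcal H_0=\{0\}$. Let $P_l$ denote the orthogonal projection onto $\mathcal H_l$. For $l=1,\dots,J$, the agents do the following.

1. They inspect $n_l=V\lceil2^l/V\rceil$ fresh feature vectors, equally many per agent. Each vector $x$ is nominated independently with probability
$$\pi_l(x)=2^l\|(I-P_{l-1})\phi(x)\|^2/n_l\le1 .$$
An agent keeps at most $m_l$ nominees.
2. They number the nominees by passing subtree counts up one tree and offsets down it.
3. They broadcast the first $m_l$ nominees, or all of them if there are fewer. Adding their images under $\phi$ to $\mathcal H_{l-1}$ gives $\mathcal H_l$.

Layer $l$ takes at most $\lceil2^l/V\rceil+4h+\lceil m_l/q\rceil$ rounds. By Gram–Schmidt, all agents obtain the same orthonormal basis for the range of each $\Pi_l=P_l-P_{l-1}$.

### B. Multirate Functional Stochastic Gradient Method

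Let $L\in[0,\infty]$ be a common Lipschitz constant of the derivatives of the losses, with $L=\infty$ if there is none. Put $\beta=\min\{L,\varepsilon^{-2}\}$. If $L\le\varepsilon^{-2}$, let $\tilde\ell_i=\ell_i$. Otherwise use the Moreau envelope
$$\tilde\ell_i(z,y)=\min_{z'}\{\ell_i(z',y)+\tfrac\beta2(z-z')^2\}.$$
In both cases $\tilde\ell_i$ is convex and $1$-Lipschitz, its derivative is $\beta$-Lipschitz, and $\ell_i-\varepsilon^2/2\le\tilde\ell_i\le\ell_i$.

Let $w_l$ be the least power of two that is at least $2h+J\lceil m_l/q\rceil$. Define
$$
\beta_l=1+40J\beta2^{-l},\qquad \Theta^2=\sum_{l=1}^J\beta_lw_l^2 .
$$

An *epoch* starts from a common function $u\in\mathcal H_J$ and lasts $N$ rounds, where $N\ge56\Theta$ is a power of two. In particular, every $w_l$ divides $N$. Number the rounds $t=1,\dots,N$, and set
$$\eta=8/N,\qquad \rho_l=8\eta\beta_lw_l,\qquad I_{l,j}=\{(j-1)w_l+1,\dots,jw_l\}.$$

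In round $t$, the agents hold a common function $v_t$. Agent $i$ forms $\tilde\ell_i'(v_t(x_{i,t}),y_{i,t})P_J\phi(x_{i,t})$. It rounds each coordinate, independently and without bias, to an adjacent multiple of $1/\lceil\sqrt M\rceil$. Call the result $G_{i,t}$, and let
$$
G_t=v_t+\frac1V\sum_iG_{i,t},\qquad S_{l,j}=\sum_{t\in I_{l,j}}\Pi_lG_t .
$$
With the conventions $S_{l,j}=0$ for $j\le0$ and $v_t=u$ for $t\le0$, the updates for $t\in I_{l,j}$ are
$$
\Pi_lz_t=\Pi_lu-\eta\Big(\sum_{j'\le j-2}S_{l,j'}+S_{l,j-2}+S_{l,j-3}\Big),\qquad \bar v_{l,t}=\frac1{w_l}\sum_{s\in I_{l,j-2}}v_s, \tag{2}
$$
$$
v_t=\frac{z_t+\sum_l\rho_l\bar v_{l,t}}{1+\sum_l\rho_l}. \tag{3}
$$
The epoch returns $u^+$, the projection of $\frac1N\sum_tv_t$ onto the unit ball. In (2), the two latest known window sums stand in for the two that are not yet known. The lagged averages in (3) compensate for the resulting error.

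These updates fit the links. Layer $l$ launches its tree sums in the rounds congruent to $l$ modulo $J$. By the choice of $w_l$, the coordinates accumulated locally during $I_{l,j}$ are summed across the network during $I_{l,j+1}$. Update (2) first needs them in $I_{l,j+2}$. The integers involved have magnitude at most $Vw_l\lceil\sqrt M\rceil$, so $B=O(\log(VA/\varepsilon))$ suffices.

**Algorithm 1 (Layered Multirate Method).**

1. Build the dictionary, and let $N_0$ be the least power of two that is at least $56\Theta$.
2. Starting from $u=0$, run $J$ epochs of length $N_0$, each from the output of the previous one.
3. Continue with epochs of lengths $2N_0,4N_0,8N_0,\dots$.
4. At time $t$, every agent reports the latest epoch output $f_t$, or $0$ if there is none.

Each example is used once. An agent stores the dictionary, a triangular factor of its Gram matrix, and $O(JM)$ further numbers.

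### C. Sample Broadcasting

When nothing is known about the spectrum, a simpler method avoids logarithmic factors. It uses the classical representation of a convex function as a mixture of absolute values. Given an example $(x,y)$, agent $i$ draws $\theta\in[-1,1]$ with
$$\mathbb P(\theta\le z)=\tfrac12\big(1+\partial_+\ell_i(z,y)\big),\qquad -1\le z<1 .$$
Then $\mathbb E|z-\theta|$ and $\ell_i(z,y)$ have the same right derivative, so they differ by a constant on $[-1,1]$.

**Algorithm 2 (horizon $t>3h$).** Let $r=\min\{q,V\}$ and $n=t-3h$. Split the agents into $r$ groups of sizes $V_g\le2V/r$.

1. In each round $s\le n$, the root of tree $g$ draws a uniform member of group $g$ and announces it down the tree.
2. In round $s+h$, that agent broadcasts on tree $g$ the pair $(x_{g,s},\theta_{g,s})$ formed from its current example. The scalar is rounded to the nearest multiple of $1/(rn)$.
3. At time $t$, every agent reports the minimizer of
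$$\hat R(f)=\sum_{g,s}\frac{V_g}{Vn}\,|f(x_{g,s})-\theta_{g,s}|+\frac12\|f\|^2 .$$

## IV. Convergence Analysis

We use two assumptions.

**Assumption 1.** $\sup_x\kappa(x,x)\le X^2<\infty$.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex and $C$-Lipschitz, and $\mathbb E|\ell_i(0,y_i)|<\infty$.

These are Assumptions 1 and 2 of [1] without compactness or differentiability. The moment condition on the iterates in [1, Assumption 3] is not needed.

To normalize, substitute $f=(CX/\lambda)g$, divide $\phi$ by $X$, and divide $R$ by $C^2X^2/\lambda$. This gives $C=X=\lambda=1$. In the original units, the risk bounds below are multiplied by $C^2X^2/\lambda$, squared distances are multiplied by $C^2X^2/\lambda^2$, and $L$ is read as $LX^2/\lambda$.

In normalized units, $R(f)-\frac12\|f\|^2$ is convex and $1$-Lipschitz. Consequently
$$
\|f^*\|\le1,\qquad \|f-f^*\|^2\le2\mathcal E(f),\qquad \mathcal E(f)\le2\ \text{ if }\|f\|\le1. \tag{4}
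$$

The first auxiliary result controls the curvature left after each layer and the cost of restricting to the dictionary.

**Proposition 1.** There is an event $\Omega$, determined by the dictionary stage, with $\mathbb P(\Omega)\ge1-\varepsilon^2$ and on which
$$
\|(I-P_l)\Sigma(I-P_l)\|\le20J2^{-l},\qquad 0\le l\le J. \tag{5}
$$
Moreover, $\mathbb E[\mathbf 1_\Omega\,\mathcal E(P_Jf^*)]\le8\varepsilon^2$.

*Proof.* See Appendix A. ∎

Let $\Phi$ be the restriction to $\mathcal H_J$ of the regularized risk with losses $\tilde\ell_i$. Let $g^*$ be its minimizer, and put $\Delta(f)=\Phi(f)-\Phi(g^*)$. The next result shows that an epoch contracts $\Delta$. Its noise term has the centralized order despite the delays.

**Lemma 1 (Multirate Descent).** Fix a dictionary satisfying (5) and a starting point $u$. An epoch of length $N$ returns $u^+$ with
$$
\mathbb E\,\Delta(u^+)\le\frac14\Delta(u)+\frac{160}{VN}.
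$$

*Proof.* See Appendix B. ∎

Combining the two gives the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let (1) hold for $\tau\in[\varepsilon^2,1]$. Put $K=\min\{\sqrt{1+L},1/\varepsilon\}$ and
$$
T_\varepsilon=\Big\lceil\frac4{V\varepsilon^2}+c_0J^4\Big[\frac{A\varepsilon^{-2\gamma}}q+\Big(h+\frac Aq\Big)K\Big]\Big\rceil .
$$
Under Algorithm 1, all agents hold the same function $f_t$ at all times, and its model order never exceeds $81AJ^2\varepsilon^{-2\gamma}$. For every $t\ge T_\varepsilon$,
$$
\frac12\mathbb E\|f_t-f^*\|^2\le\mathbb E\,\mathcal E(f_t)\le\frac{2560}{Vt}+11\varepsilon^2 .
$$

*Proof.* See Appendix C. ∎

Theorem 1 is the finite-memory counterpart of [1, Theorem 1]. Its neighborhood is centered at $f^*$, its bound holds at every time after $T_\varepsilon$, and its statistical term decreases with $V$. Letting the dictionary grow removes the neighborhood.

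**Corollary 1.** Let Assumptions 1 and 2 hold, and let (1) hold with $\gamma>0$. Run Algorithm 1 for $J=1,2,\dots$ in turn, each time for $T_\varepsilon$ rounds. Report the output of the last completed run, or $0$ if there is none. Then $f_t\to f^*$ almost surely. With $\Gamma_t=\log^5(2Vt)$, for all $t\ge1$,
$$
\mathbb E\,\mathcal E(f_t)\le c\left[\frac1{Vt}+\Big(\frac{cA\Gamma_t}{qt}\Big)^{1/\gamma}+\Big(\frac{(h+A/q)\Gamma_t}{t}\Big)^2\right]. \tag{6}
$$
The last term may be omitted if $t\ge c\sqrt{1+L}\,(h+A/q)\Gamma_t$. Packets in round $t$ have $O(\log(AVt))$ bits.

*Proof.* See Appendix C. ∎

We now turn to lower bounds. Call a kernel *$(a,\gamma)$-rich* if for every $m$ there are points $x_1,\dots,x_m$ and functions $b_1,\dots,b_m\in\mathcal H$ with disjoint supports such that $b_j(x_j)=1$ and
$$
\Big\|\sum_j\alpha_jb_j\Big\|^2\le a\,m^{1/\gamma-1}\sum_j\alpha_j^2\qquad\text{for all }\alpha\in\mathbb R^m. \tag{7}
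$$
The lower bounds use the loss $\ell(z,y)=-yz$ with $|y|\le1$. It has $L=0$, so it belongs to every class of losses considered here. Protocols may use shared randomness and unlimited computation.

**Theorem 2.** Let the kernel be $(a,\gamma)$-rich with $\gamma>0$.

(i) For every graph, protocol and $t\ge1$, there are distributions and an agent $i$ such that
$$
\mathbb E\|f_{i,t}-f^*\|^2\ge\frac1{64a}\max\Big\{\frac1{Vt},\ \big[17kt\,(B+\log(Vt+1))\big]^{-1/\gamma},\ \mathbf 1\{2t<\operatorname{diam}\mathcal G\}\Big\}.
$$

(ii) For every $M\ge1$, there are distributions for which every $f$ of model order at most $M$ satisfies $\|f-f^*\|^2\ge(2M)^{-1/\gamma}/(2a)$.

*Proof.* See Appendix D. ∎

Over the whole class of bounded kernels, the upper and lower bounds can be matched without logarithms.

**Theorem 3.** (i) Let Assumptions 1 and 2 hold, and let $q\ge k/3$ and $t\ge6h$. Algorithm 2 uses $B=O(\log(Vt))$ and satisfies
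$$\mathbb E\,\mathcal E(f_t)\le\frac{30}{t\min\{V,k\}} .$$

(ii) For every graph, every $t\ge1$ and every finite $B$, there is a kernel on a finite set, bounded by $1$, with the following property. For every protocol, there are distributions and an agent $i$ such that
$$\mathbb E\|f_{i,t}-f^*\|^2\ge\frac1{128\,t\min\{V,k\}} .$$

*Proof.* See Appendix E. ∎

Thus, for bounded kernels and Lipschitz losses, the worst-case speed-up from cooperation is of order $\min\{V,k\}$. On a ring or a planar grid it is a constant. A guaranteed linear speed-up on such graphs needs further structure, such as the spectral decay used in Theorem 1.

## V. Examples

Suppose some $m$-dimensional subspace lies within distance $\delta$ of every $\phi(x)$. Then $\sum_{j>m}\mu_j\le\delta^2$. Hence, for all data distributions,
$$
d(\tau)\le m+\delta^2/\tau. \tag{8}
$$
Implied constants in this section depend on the kernel and its domain.

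### A. Matérn Kernels

Let $\mathcal H$ be norm-equivalent to the Sobolev space $H^s([0,1]^p)$ with $s>p/2$, and put $\gamma=p/(2s)$.

Extend functions linearly and boundedly to a larger torus. If the $m$ lowest Fourier coefficients of the extension of $f$ vanish, then Cauchy–Schwarz gives $\|f\|_\infty\lesssim m^{1/2-s/p}\|f\|$. So (8) holds with $\delta^2\lesssim m^{1-1/\gamma}$, and taking $m=\lceil\tau^{-\gamma}\rceil$ gives (1).

The kernel is also rich with the same $\gamma$. Place rescaled copies of one smooth bump in $m$ cells of a grid of mesh $1/\lceil m^{1/p}\rceil$. For integer smoothness, (7) follows by scaling. For other $s$, it follows from the interpolation inequality between $L^2$ and $H^{\lceil s\rceil}$.

Take $q\ge k/3$ and $B$ a sufficiently large multiple of $\log(Vt)$. By Corollary 1 and Theorem 2, the minimax squared error is
$$
\frac1{Vt}+(kt)^{-2s/p},
$$
up to logarithmic factors in the second term. This holds when $t\gtrsim h\sqrt{1+L}\,\Gamma_t$, and for arbitrary convex Lipschitz losses when $t\ge Vh^2\Gamma_t^2$. In these ranges, and up to logarithms, the network matches a fusion center exactly when $t^{1-\gamma}\gtrsim V^\gamma/k$. The optimal model order is $\tilde\Theta(\varepsilon^{-p/s})$.

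### B. Gaussian Kernels

On a bounded subset of $\mathbb R^p$, truncate the Taylor feature expansion at degree $n$. This gives (8) with $m\le(n+1)^p$ and $\delta^2\lesssim e^{-n}$. Theorem 1 therefore applies with $\gamma=0$ and $A=O(J^p)$. The model order is $O(\log^{p+2}(1/\varepsilon))$. Using a single breadth-first tree, the agents reach accuracy $O(\varepsilon)$ in $4/(V\varepsilon^2)+\tilde O(K\operatorname{diam}\mathcal G)$ rounds.

## VI. Conclusion

With messages no larger than those of [1], a network can maintain exact consensus and converge to the optimum of the pooled risk. Edge connectivity and effective dimension determine the cost of decentralization, and a dictionary of near-optimal size suffices.

Unlike [1], our methods need spanning trees to be set up in advance, and selected feature vectors travel through the whole network. We have not shown that the latency term $hK$ is necessary: our lower bound on latency is only half the diameter. The logarithmic factors in Theorem 1 are not optimized.

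## Appendix A: Proof of Proposition 1

We use the following form of Bernstein's inequality [20, Theorem 7.7.1]. Let $Y_s$ be independent centered Hermitian matrices with $\lambda_{\max}(Y_s)\le1$ and $\sum_s\mathbb EY_s^2\preceq Q$. Put $\nu=\|Q\|$. For $\Lambda\ge\sqrt\nu+1/3$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_sY_s\Big)\ge\Lambda\Big)\le\frac{4\operatorname{tr}Q}{\nu}\exp\Big(-\frac{\Lambda^2/2}{\nu+\Lambda/3}\Big). \tag{9}
$$

Set $\Lambda=20J$. Let $\Omega_l$ be the event that, through layer $l$, (5) holds and no nominee is discarded. The event $\Omega_0$ is certain. We take $\Omega=\Omega_J$.

**Curvature.** Condition on a history in $\Omega_{l-1}$, and put $W=2^l(I-P_{l-1})\Sigma(I-P_{l-1})$. By (5) and the min–max principle, the $j$-th eigenvalue of $W$ is at most $\min\{2\Lambda,2^l\mu_j\}$. Thus
$$\|W\|\le2\Lambda,\qquad \operatorname{tr}W\le2^l,\qquad \operatorname{tr}W\le2\Lambda\,d(2^{-l})\le 2\Lambda A2^{\gamma l}.$$

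For the $s$-th inspected vector, let $\psi_s=(I-P_{l-1})\phi(x_s)$. Let $Z_s$ be the orthogonal projection onto $\psi_s$ if $x_s$ is nominated, and $0$ otherwise. The $Z_s$ are independent, and $\sum_s\mathbb EZ_s=W$.

The number of nominees is a sum of independent Bernoulli variables with mean $\operatorname{tr}W$. By Chernoff's bound, it exceeds $m_l$ with probability at most $e^{-2\Lambda/3}\le36^{-J}$.

The operators $Y_s=\mathbb EZ_s-Z_s$ satisfy $Y_s\preceq I$. Since $Z_s^2=Z_s$, they also satisfy $\sum_s\mathbb EY_s^2\preceq W$. Both bounds persist under compression to a finite-dimensional subspace. On such a subspace, let $Q$ be the compression of $W$ with its top eigenvalue raised to $2\Lambda$. The right side of (9) is then at most
$$4\big(1+2^l/(2\Lambda)\big)e^{-3\Lambda/14}\le4\cdot2^J\cdot72^{-J}=4\cdot36^{-J}.$$
Let the subspaces increase to a dense subspace of $\mathcal H$. It follows that $W-\sum_sZ_s\preceq\Lambda I$, except with probability at most $4\cdot36^{-J}$.

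If no nominee is discarded, every $g\perp\mathcal H_l$ has $Z_sg=0$ for all $s$. Then $2^l\langle g,\Sigma g\rangle=\langle g,Wg\rangle\le\Lambda\|g\|^2$, which is (5). Summing over layers gives $\mathbb P(\Omega^c)\le5J\cdot36^{-J}\le2^{-J}$.

**Approximation.** Let $\bar{\mathbb E}$ denote expectation over $x$ drawn from the pooled input distribution. Put
$$\omega=\sup\{\bar{\mathbb E}|g(x)|:\ g\perp\mathcal H_J,\ \|g\|\le1\}.$$
With $g=(I-P_J)f^*$, the Lipschitz property and Pythagoras' theorem give
$$\mathcal E(P_Jf^*)\le\omega\|g\|-\tfrac12\|g\|^2\le\tfrac12\omega^2 .$$

Condition on the first $J-1$ layers. In layer $J$, let $\zeta_s=\psi_s/(n_J\pi_J(x_s))$ if $x_s$ is nominated, and $\zeta_s=0$ otherwise. Then $\sum_s\mathbb E\|\zeta_s\|^2\le2^{-J}$. For each fixed $g\perp\mathcal H_{J-1}$, we also have $\sum_s\mathbb E|\langle g,\zeta_s\rangle|=\bar{\mathbb E}|g(x)|$. On $\Omega$, every $\zeta_s$ lies in $\mathcal H_J$, so
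$$
\omega\le\omega':=\sup_{g\perp\mathcal H_{J-1},\ \|g\|\le1}\Big|\sum_s\big(|\langle g,\zeta_s\rangle|-\mathbb E|\langle g,\zeta_s\rangle|\big)\Big| .
$$
Let $\sigma_s$ be independent random signs. Symmetrization costs a factor $4$ in the second moment. The contraction principle [21, Theorem 4.12] states, in the case needed here, that
$$\mathbb E\sup_{\xi\in T}\Big|\sum_s\sigma_s|\xi_s|\Big|^2\le4\,\mathbb E\sup_{\xi\in T}\Big|\sum_s\sigma_s\xi_s\Big|^2$$
for bounded $T\subset\mathbb R^{n}$. Therefore $\mathbb E\omega'^2\le16\,\mathbb E\|\sum_s\sigma_s\zeta_s\|^2\le16\varepsilon^2$, which proves the second claim. ∎

## Appendix B: Proof of Lemma 1

Let $D(f,g)=\Phi(f)-\Phi(g)-\langle\nabla\Phi(g),f-g\rangle\ge0$. A vector $e$ in the range of $\Pi_l$ is orthogonal to $\mathcal H_{l-1}$. By (5),
$$D(f+e,f)\le\tfrac12\|e\|^2+\tfrac\beta2\langle e,\Sigma e\rangle\le\tfrac{\beta_l}2\|e\|^2 .$$
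Evaluate the nonnegative function $D(\cdot,g)$ at $f-\Pi_l(\nabla\Phi(f)-\nabla\Phi(g))/\beta_l$. This yields
$$
\|\Pi_l(\nabla\Phi(f)-\nabla\Phi(g))\|^2\le2\beta_lD(f,g). \tag{10}
$$

Write $\bar G_t=\nabla\Phi(v_t)$, also for $t\le0$. The functions $v_t$ and $z_t$ are determined before round $t$. Hence, for $t\ge1$, the $G_t-\bar G_t$ are martingale differences. Each agent contributes sampling variance at most $1$ and rounding variance at most $1/4$, independently of the others. So
$$
\mathbb E\|G_t-\bar G_t\|^2\le\frac5{4V}. \tag{11}
$$
The iterates are bounded over an epoch, so all expectations below are finite.

We bound $\sum_t\langle\bar G_t,z_t-g^*\rangle$ from both sides in terms of
$$
\mathcal D_l=\sum_{j=1}^{N/w_l}\ \sum_{t\in I_{l,j}}\ \sum_{s\in I_{l,j-2}}D(v_s,v_t).
$$

**Lower bound.** By (3), $z_t=v_t+\sum_l\rho_l(v_t-\bar v_{l,t})$. Convexity gives $\langle\bar G_t,v_t-g^*\rangle\ge\Delta(v_t)$. By the definition of $D$,
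$$\langle\bar G_t,v_t-v_s\rangle=\Delta(v_t)-\Delta(v_s)+D(v_s,v_t).$$
Average this identity over $s\in I_{l,j-2}$, then sum over $t\in I_{l,j}$ and over $j$. The terms in $\Delta$ telescope to at least $-2w_l\Delta(u)$. Since $\rho_l=8\eta\beta_lw_l$,
$$
\sum_{t=1}^N\langle\bar G_t,z_t-g^*\rangle\ge\sum_{t=1}^N\Delta(v_t)-16\eta\Theta^2\Delta(u)+8\eta\sum_l\beta_l\mathcal D_l. \tag{12}
$$

**Upper bound.** Fix $l$ and write $S_j=S_{l,j}$. Put
$$\delta_j=S_j-S_{j-2},\qquad p_j=\Pi_l(u-g^*)-\eta\sum_{j'\le j}S_{j'} .$$
For $t\in I_{l,j}$, (2) reads $\Pi_l(z_t-g^*)=p_j+\eta(\delta_j+\delta_{j-1})$. We have
$$
\langle S_j,p_j\rangle=\frac{\|p_{j-1}\|^2-\|p_j\|^2}{2\eta}-\frac\eta2\|S_j\|^2,
$$
$$
\eta\langle S_j,\delta_j+\delta_{j-1}\rangle\le\frac\eta2\|S_j\|^2+\eta\|\delta_j\|^2+\eta\|\delta_{j-1}\|^2 .
$$
Summing over $1\le j\le N/w_l$ and using $\delta_0=0$ gives
$$
\sum_{t=1}^N\langle\Pi_lG_t,z_t-g^*\rangle\le\frac{\|\Pi_l(u-g^*)\|^2}{2\eta}+2\eta\sum_{j\ge1}\|\delta_j\|^2. \tag{13}
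$$

Let $\bar S_j=\sum_{t\in I_{l,j}}\Pi_l\bar G_t$ and $\Xi_j=S_j-\bar S_j$ for $j\ge-1$. Then
$$\|\delta_j\|^2\le2\|\bar S_j-\bar S_{j-2}\|^2+4\|\Xi_j\|^2+4\|\Xi_{j-2}\|^2 .$$
By Jensen's inequality and (10),
$$
\sum_{j\ge1}\|\bar S_j-\bar S_{j-2}\|^2\le\sum_{j\ge1}\sum_{t\in I_{l,j}}\sum_{s\in I_{l,j-2}}\|\Pi_l(\bar G_t-\bar G_s)\|^2\le2\beta_l\mathcal D_l .
$$
For $j\in\{-1,0\}$ we have $\Xi_j=-w_l\Pi_l\nabla\Phi(u)$. So (10) with $g=g^*$ gives $\|\Xi_j\|^2\le2\beta_lw_l^2\Delta(u)$. Together,
$$
2\eta\sum_{j\ge1}\|\delta_j\|^2\le8\eta\beta_l\mathcal D_l+32\eta\beta_lw_l^2\Delta(u)+16\eta\sum_{j\ge1}\|\Xi_j\|^2 .
$$
Martingale differences are orthogonal, so $\sum_{j\ge1}\mathbb E\|\Xi_j\|^2=\sum_{t=1}^N\mathbb E\|\Pi_l(G_t-\bar G_t)\|^2$.

Now sum (13) over $l$ and take expectations. Using (11) and $\|u-g^*\|^2\le2\Delta(u)$,
$$
\mathbb E\sum_{t=1}^N\langle\bar G_t,z_t-g^*\rangle\le\Big(\frac1\eta+32\eta\Theta^2\Big)\Delta(u)+8\eta\sum_l\beta_l\,\mathbb E\mathcal D_l+\frac{20\eta N}V. \tag{14}
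$$

**Conclusion.** The terms in $\mathcal D_l$ cancel between (12) and (14). With $\eta=8/N$ and $N\ge56\Theta$,
$$
\frac1N\sum_t\mathbb E\Delta(v_t)\le\Big(\frac18+\frac{384\Theta^2}{N^2}\Big)\Delta(u)+\frac{160}{VN}\le\frac14\Delta(u)+\frac{160}{VN}.
$$
By convexity, the same bound holds for the average of the $v_t$. The loss part of $\Phi$ is $1$-Lipschitz, so $\Phi$ is nondecreasing along rays outside the unit ball. Projecting onto the ball therefore does not increase $\Phi$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Consensus holds by construction, and $M\le Jm_J\le81AJ^2\varepsilon^{-2\gamma}$. Appendix A uses (1) only at $\tau=2^{-l}\in[\varepsilon^2,1]$.

We first bound the transient. We have $w_l\le c(Jh+J^2A2^{\gamma l}/q)$ and $\sum_l\beta_l\le40J(1+\beta)$. Because $\beta\le2^J$,
$$
\sum_l\beta_l4^{\gamma l}\le J4^{\gamma J}+40J^2\beta\max\{1,2^{(2\gamma-1)J}\}\le41J^2(4^{\gamma J}+\beta).
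$$
Since $1+\beta\le2K^2$, it follows that
$$\Theta\le cJ^3\big[A\varepsilon^{-2\gamma}/q+(h+A/q)K\big].$$
The dictionary takes at most $2/(V\varepsilon^2)+3J\Theta$ rounds, and $N_0\le112\Theta$. So steps 1 and 2 of Algorithm 1 end by time $T_\varepsilon/2$ when $c_0$ is large enough.

Condition on a dictionary in $\Omega$. The loss part of $\Phi$ is $1$-Lipschitz, so $\Delta(0)\le1/2$. By Lemma 1, the output of step 2 satisfies
$$
\mathbb E\Delta\le\frac{4^{-J}}2+\frac{320}{VN} \tag{15}
$$
with $N=N_0$. Lemma 1 also shows that (15) is preserved when the epoch length $N$ doubles.

Let $t\ge T_\varepsilon$, and let $N$ be the length of the last completed epoch. Step 3 has run for at least $t/2$ rounds and for fewer than $4N$ rounds. Hence $N>t/8$.

The smoothing bounds and $\Phi(g^*)\le\Phi(P_Jf^*)$ give
$$\mathcal E(f_t)\le\Delta(f_t)+\varepsilon^2/2+\mathcal E(P_Jf^*).$$
Outside $\Omega$, we use $\mathcal E(f_t)\le2$ from (4). By Proposition 1,
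$$
\mathbb E\,\mathcal E(f_t)\le\frac{2560}{Vt}+\frac{\varepsilon^4}2+\frac{\varepsilon^2}2+8\varepsilon^2+2\varepsilon^2\le\frac{2560}{Vt}+11\varepsilon^2 .\qquad∎
$$

**Corollary 1.** Since $T_\varepsilon\ge4/(V\varepsilon^2)$, the output of run $J$ has expected excess risk at most $651\cdot2^{-J}$. These bounds are summable, so (4) gives almost sure convergence.

Run $J$ ends by time
$$
\frac{8\cdot2^J}V+c_1J^5\frac{A2^{\gamma J}}q+c_1J^5\Big(h+\frac Aq\Big)\min\{\sqrt{1+L},2^{J/2}\}. \tag{16}
$$
Let
$$
\delta=\max\Big\{\frac{24}{Vt},\ \Big(\frac{3c_1A\Gamma_t}{qt}\Big)^{1/\gamma},\ \Big(\frac{3c_1(h+A/q)\Gamma_t}t\Big)^2\Big\}.
$$
If $\delta>1/2$, then (6) follows from (4). Otherwise take $J=\lfloor\log(1/\delta)\rfloor$. Then $J^5\le\Gamma_t$, and each term of (16) is at most $t/3$. So run $J$ is complete at time $t$, and $\mathbb E\,\mathcal E(f_t)\le1302\,\delta$.

If $t\ge3c_1\sqrt{1+L}\,(h+A/q)\Gamma_t$, the same argument works without the third entry of the maximum. Finally, a run in progress at time $t$ has $2^J\le2Vt$, which gives the packet size. ∎

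## Appendix D: Proof of Theorem 2

For the loss $-yz$, the optimum is $f^*=\frac1V\sum_i\mathbb E[y_i\phi(x_i)]$. Condition (7) with $m=1$ provides a point $x_0$ with $\kappa(x_0,x_0)\ge1/a$.

**Sample size.** Let all agents observe $x_0$, with labels $\pm1$ of common mean $\theta$ or $-\theta$, where $\theta=1/(4\sqrt{Vt})$. The two optima are $\pm\theta\phi(x_0)$. The Kullback–Leibler divergence between the two laws of all the data is at most $3\theta^2Vt=3/16$ nats. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, the error is therefore at least $\theta\|\phi(x_0)\|$ with probability at least $1/4$. This gives the bound $\kappa(x_0,x_0)/(64Vt)$.

**Latency.** Suppose $2t<\operatorname{diam}\mathcal G$. The balls of radius $t$ around the endpoints of a diameter are disjoint. So some agent $i$ has at least $V/2$ agents at distance greater than $t$. Give those agents the example $(x_0,\sigma)$ for a common $\sigma\in\{\pm1\}$, and give the others $(x_0,0)$. The law of $f_{i,t}$ does not depend on $\sigma$. Its mean squared error is thus at least $1/(4a)$ for one sign.

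**Bandwidth.** Let $U$ be the larger side of a cut with $k$ edges, and fix $i\notin U$. Put
$$n=kt\,(B+\log(Vt+1)),\qquad m=\lceil8(n+1)\rceil\le17n .$$
Draw $\sigma$ uniformly from $\{\pm1\}^m$. All inputs are uniform on the points $x_1,\dots,x_m$ of (7). The label of $x_j$ is $\sigma_j$ inside $U$ and $0$ outside. Then $\langle f^*,b_j\rangle=\sigma_j|U|/(Vm)$, which has magnitude at least $1/(2m)$.

Condition on all feature vectors and all random coins, which are independent of $\sigma$. Each packet then has at most $2^B(Vt+1)$ possible values. The function $f_{i,t}$ is determined by the $kt$ packets leaving $U$, so it takes at most $2^n$ values.

For a fixed $f$, consider the signs of $\langle f,b_j\rangle$, with zero counted as positive. By Hoeffding's inequality, they disagree with $\sigma$ in fewer than $m/4$ places with probability at most $e^{-m/8}$. Since $2^ne^{-m/8}\le1/2$, with probability at least $1/2$ we have
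$$\sum_j\langle f_{i,t}-f^*,b_j\rangle^2\ge\frac m4\cdot\frac1{4m^2}.$$
By duality, (7) gives $\sum_j\langle g,b_j\rangle^2\le am^{1/\gamma-1}\|g\|^2$ for all $g\in\mathcal H$. So the mean squared error, averaged over $\sigma$, is at least $m^{-1/\gamma}/(32a)$. Some fixed $\sigma$ attains this bound, which completes (i).

**Model order.** Take $m=2M$, inputs uniform on $x_1,\dots,x_m$, and all labels equal to $1$. If $f$ has at most $M$ centers, at least $M$ of the $b_j$ vanish at all of them. Let $g$ be the sum of $M$ such functions. Then $\langle f^*-f,g\rangle=1/2$ and $\|g\|^2\le am^{1/\gamma}/2$. Cauchy–Schwarz gives (ii). ∎

## Appendix E: Proof of Theorem 3

**(i)** We use the stability argument of Bousquet and Elisseeff [22]. The $rn$ loss terms of $\hat R$ are independent. Their weights $\alpha_{g,s}=V_g/(Vn)$ sum to $1$ and are at most $2/(rn)$. Put $\tilde R(f)=\mathbb E\hat R(f)$ for fixed $f$. On the unit ball, which contains $f_t$ and $f^*$, the difference $\tilde R-R$ is within $1/(2rn)$ of a constant.

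Replace a term of weight $\alpha$ by an independent copy, and let $f'$ be the new minimizer. Adding the two strong convexity inequalities gives $\|f_t-f'\|^2\le2\alpha\|f_t-f'\|$, so $\|f_t-f'\|\le2\alpha$. Exchanging each term with its copy then gives
$$\mathbb E[\tilde R(f_t)-\hat R(f_t)]\le2\sum_{g,s}\alpha_{g,s}^2\le\frac4{rn}.$$
Also $\mathbb E\hat R(f_t)\le\tilde R(f^*)$. Hence $\mathbb E\,\mathcal E(f_t)\le5/(rn)$. The claim follows from $r\ge\min\{V,k\}/3$ and $n\ge t/2$. Each packet carries at most one agent index, one rounded scalar and one feature vector.

**(ii)** Let $m=2kt$. Let $\mathcal X$ consist of a point $x_0$ and $m$ disjoint blocks of $n_0$ points each, with $\kappa(x,x')=\mathbf 1\{x=x'\}$. The sample-size argument of Appendix D gives the bound $1/(64Vt)$. It remains to prove the bound $1/(128kt)$.

Take $U$ and $i\notin U$ as in Appendix D. Draw one point $x_j$ uniformly from each block, independently. Agents in $U$ observe a uniform element of $\{x_1,\dots,x_m\}$ with label $1$. The other agents observe $(x_0,0)$. Then $f^*(x_j)\ge1/(2m)$ for all $j\ge1$.

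Fix the protocol's coins. The function $f_{i,t}$ is determined by the packets leaving $U$. We may assume that it lies in the unit ball, since projecting onto the ball reduces the error.

The *pattern* of these packets records the bits of each packet and the index in $\{0,\dots,m\}$ of its feature vector, if it has one. There are at most $(2^B(m+2))^{kt}$ patterns, whatever the value of $n_0$. For a fixed pattern $\pi$, let $f^\pi$ be the output obtained by filling in the points that $\pi$ names. If $\pi$ does not name $j$, then $x_j$ is independent of $f^\pi$. Since $\sum_xf^\pi(x)^2\le1$,
$$\mathbb P\big(|f^\pi(x_j)|>1/(4m)\big)\le16m^2/n_0 .$$

Choose $n_0=32m^3(2^B(m+2))^{kt}$. By a union bound over $\pi$ and $j$, with probability at least $1/2$ none of these events occurs. The realized pattern leaves at least $m/2$ of the indices $1,\dots,m$ unnamed. Therefore
$$
\mathbb E\|f_{i,t}-f^*\|^2\ge\frac12\cdot\frac m2\cdot\frac1{16m^2}=\frac1{128kt}.
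$$
Averaging over the coins, some fixed choice of $x_1,\dots,x_m$ attains this bound. ∎

## References

[1] A. Koppel, S. Paternain, C. Richard and A. Ribeiro, "Decentralized online learning with kernels," arXiv:1710.04062, 2017.

[2] H. Pradhan, A. S. Bedi, A. Koppel and K. Rajawat, "Adaptive kernel learning in heterogeneous networks," arXiv:1908.00510, 2019.

[3] P. Bouboulis, S. Chouvardas and S. Theodoridis, "Online distributed learning over networks in RKH spaces using random Fourier features," arXiv:1703.08131, 2017.

[4] P. Xu, Y. Wang, X. Chen and Z. Tian, "QC-ODKLA: Quantized and communication-censored online decentralized kernel learning via linearized ADMM," arXiv:2208.02777, 2022.

[5] D. Richards, P. Rebeschini and L. Rosasco, "Decentralised learning with random features and distributed gradient descent," arXiv:2007.00360, 2020.

[6] J. Chang, Y. Wang, H. Lian and W.-X. Zhou, "Harnessing collaborative networks for nonparametric quantile learning," arXiv:2611.13754, 2026.

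[7] N. Kluger, A. Attia and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[9] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," ICML, 2018.

[10] B. Szabó and H. van Zanten, "Adaptive distributed methods under communication constraints," *Ann. Statist.*, 2020.

[11] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

[12] A. Della Vecchia, J. Mourtada, E. De Vito and L. Rosasco, "Regularized ERM on random subspaces," AISTATS, 2021.

[13] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[14] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

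[15] G. Flaspohler et al., "Online learning with optimism and delay," ICML, 2021.

[16] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[17] M. Safaryan, F. Hanzely and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," NeurIPS, 2021.

[18] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," preprint, 2023.

[19] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," and W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

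[22] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.
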